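# Over-smoothing Faster than the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a fixed diffusion, the spectral gap $\lambda_1$ of the graph Laplacian sets the decay rate of Dirichlet energy and of its higher-order versions. We ask how fast these energies can decay when reversible attention may change between layers but may only weaken edges. No such layer has a gap larger than $\lambda_1$. Nevertheless, on a connected weighted graph with $n$ nodes, the optimal rate for gated heat diffusion is exactly the mean of the first $r$ nonzero eigenvalues. Here $r=1$ for paths, $r=2$ for cycles, $r=n-2$ for all other bipartite graphs, and $r=n-1$ in every remaining case. The four cases come from the parity of a sliding puzzle on the graph. For random walk layers we prove the analogous formula and a criterion for exact collapse of all features at finite depth. On odd square tori, weakening edges by a bounded factor already raises the rate from order $1/n$ to order one.

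## 1 Introduction

Graph Neural Networks (GNNs) such as GCN (Kipf and Welling, 2017) and GAT (Veličković et al., 2018) repeatedly average features over neighborhoods. With growing depth the features approach a constant. This *over-smoothing* is exponentially fast for convolution (Oono and Suzuki, 2020; Cai and Wang, 2020) and for attention (Wu et al., 2023).

Guan and Shi (2025) measure over-smoothing by energies $\mathcal E_m$ of every order, and they represent a reversible attention layer as a reweighting of the graph. For fixed weights they obtain the sharp heat flow rate $\lambda_1$. Attention, however, uses new weights in every layer. For varying Markov kernels with a common invariant measure, the gaps of the individual steps still guarantee decay (see Saloff-Coste and Zúñiga, 2010; Moumeni, 2024). These bounds do not say how much faster the decay can be.

Acceleration has been studied in other settings. Boyd et al. (2004) optimize one fixed reversible kernel. Hwang et al. (1993) reach the mean eigenvalue for Gaussian diffusions by adding a nonreversible drift. Exact consensus in finite time is possible with signed weights (Hendrickx et al., 2014) or with nonsymmetric stochastic matrices (Hendrickx et al., 2015). Abstract time-periodic parabolic equations can have superexponential decay (Eden et al., 2013). In the opposite direction, omitting updates cannot speed up a monotone spin system started from its top state (Peres and Winkler, 2013).

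This leads to our question: *if every layer is reversible and only weakens the edges of the graph, how fast can the network over-smooth?*

We determine the optimal rate on every connected weighted graph and for every $\mathcal E_m$. We also give a criterion for exact collapse, and we prove a transition in the rate on tori when the weakening is bounded.

The closest general result we know is due to Bochi and Morris (2015). For a compact set of invertible matrices, they express the fastest decay obtainable *after arbitrarily small, unrestricted perturbations* through an exterior power. We use the underlying device of Bochi and Viana (2005), which averages adjacent singular values. Unrestricted perturbations are unavailable here, since they destroy symmetry and create new edges. Our contribution is to produce the required cancellations with admissible layers, to decide from the graph when this is possible, and to evaluate the optimum.

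## 2 Preliminaries and Notation

Let $G=(V,E,\omega,\mu)$ be a connected simple graph with $n\ge2$ nodes, positive edge weights $\omega$ and positive node weights $\mu$. Write $\langle f,g\rangle=\sum_x f(x)g(x)\mu_x$ and
$$Lf(x)=-\Delta_\mu f(x)=\frac1{\mu_x}\sum_{y\sim x}\omega_{xy}\big(f(x)-f(y)\big).$$
The eigenvalues of $L$, with multiplicity, are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$, with orthonormal eigenfunctions $v_0,\dots,v_{n-1}$. Up to a factor $1/n$, the energies of Guan and Shi (2025) are
$$\mathcal E_m(f)=\sum_{i\ge1}\lambda_i^m\langle f,v_i\rangle^2,\qquad m\ge0 .$$
We study linear propagation, which acts on each channel separately, so features are taken to be scalar.

**Definition 2.1.** A *gate* is a vector $\theta\in(0,1]^E$. Let $L_\theta$ be the operator above with edge weights $\theta_e\omega_e$ and the same $\mu$.

- A *heat layer* is $\Phi(\theta)=e^{-L_\theta}$. For heat layers, put $p_i=e^{-\lambda_i}$.
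- A *walk layer* is $\Phi(\theta)=I-L_\theta$, defined when $\sum_y\omega_{xy}\le\mu_x$ for all $x$. For walk layers, put $p_i=1-\lambda_i$.
- A *schedule* is a sequence of gates, chosen independently of the input. Its propagator at depth $k$ is $U_k=\Phi(\theta^k)\cdots\Phi(\theta^1)$.

When $\sum_y\omega_{xy}<\mu_x$, a walk layer is softmax attention with the symmetric scores $e_{xy}=\log(\theta_{xy}\omega_{xy})$ and $e_{xx}=\log(\mu_x-\sum_y\theta_{xy}\omega_{xy})$. Since $L_\theta\preceq L$, gating never increases an eigenvalue.

The best decay that a schedule can guarantee for all inputs is
$$R_m(k)=\inf_{\theta^1,\dots,\theta^k}\ \sup_{f\text{ nonconstant}}\frac{\mathcal E_m(U_kf)}{\mathcal E_m(f)} .$$

**Definition 2.2.** The *index* of $G$ is
$$r=\begin{cases}1&\text{if $G$ is a path},\\ 2&\text{if $G$ is a cycle},\\ n-2&\text{if $G$ is bipartite and is neither a path nor a cycle},\\ n-1&\text{otherwise}.\end{cases}$$

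To interpret the index, place labelled pebbles on distinct nodes. A *slide* moves one pebble to an empty neighbor. The following fact is the elementary parity obstruction for such puzzles (see Wilson, 1974). All proofs are in the Appendix.

**Theorem 2.1.** *With $r+1$ pebbles, every sequence of slides that restores the occupied set permutes the pebbles evenly.*

## 3 Theoretical analysis of the fastest rate

In Theorems 3.1 and 3.2 we consider either heat layers, or walk layers with $\lambda_{n-1}<1$. Set
$$\rho=(p_1p_2\cdots p_r)^{1/r}.$$

### 3.1 A speed limit

Gating cannot accelerate the contraction of the volume spanned by the $r$ slowest modes.

**Theorem 3.1.** *For every schedule and every $k$,*
$$\det\big(\langle v_i,U_kv_j\rangle\big)_{1\le i,j\le r}\ \ge\ (p_1\cdots p_r)^k .$$
*Consequently $R_m(k)\ge\rho^{2k}$ for all $m$ and $k$.*

### 3.2 Sharpness of the speed limit

This volume is the only obstruction to a faster rate.

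**Theorem 3.2.** *For every $\rho'>\rho$ there is a periodic schedule such that*
$$\mathcal E_m(U_kf)\le C_m(\rho')^{2k}\,\mathcal E_m(f)\qquad\text{for all } m,k,f,$$
*with $C_m$ independent of $k$ and $f$. Hence $\lim_{k\to\infty}R_m(k)^{1/(2k)}=\rho$ for every $m$.*

For heat diffusion, the optimal rate is therefore
$$\gamma_*=-\log\rho=\frac{\lambda_1+\dots+\lambda_r}{r}.$$
If $G$ is neither bipartite nor a cycle, this equals $\frac1{n-1}\sum_x\sum_{y\sim x}\omega_{xy}/\mu_x$. It depends only on the weighted degrees, however narrow the bottlenecks of $G$ are.

The schedule consists of long ungated stretches, separated by bounded groups of gated layers that exchange slowly and quickly decaying directions.

### 3.3 Collapse at finite depth

**Theorem 3.3.** *Consider walk layers, and suppose that $\lambda_r\ge1$. Then some finite schedule maps every input exactly to its $\mu$-average.*

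The GCN weights $\omega=1$, $\mu_x=\deg(x)+1$ always have $\lambda_{n-1}\ge1$, because $f=\mathbf 1_x-\mathbf 1_y$ satisfies $\langle f,(I-L)f\rangle=0$ for any edge $xy$. Thus symmetric attention can collapse all inputs at finite depth on every connected graph that is neither bipartite nor a cycle.

### 3.4 Normalized higher-order energies

If features are centered and rescaled in each layer, the relevant quantities are the ratios $\mathcal E_m/\mathcal E_0$. Under ordinary diffusion they tend to their minimum $\lambda_1^m$ for almost every input. This is a centered form of the low-frequency dominance studied by Di Giovanni et al. (2023). Gates can prevent it without any repulsive interaction.

In the next statement, $f_t$ solves $\partial_tf_t=-L_{\theta^k}f_t$ for $k-1<t<k$.

**Theorem 3.4.** *For every $0<\gamma<\gamma_*$ there is a periodic schedule such that, for every nonconstant $f_0$ and every $m\ge1$,*
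$$\liminf_{T\to\infty}\frac1T\int_0^T\frac{\mathcal E_m(f_t)}{\mathcal E_0(f_t)}\,dt\ \ge\ \gamma^m .$$

## 4 Theoretical analysis of bounded gates

The preceding schedules may use very small gates. We now consider heat layers with gates in $(\alpha,1]^E$, where $0\le\alpha<1$. Let $\gamma(\alpha)=-\lim_k\frac1{2k}\log R_0(k)$, with the infimum in $R_0$ restricted to such gates. The limit exists by submultiplicativity, and $\lambda_1\le\gamma(\alpha)\le\gamma(0)=\gamma_*$.

A large ratio of consecutive eigenvalues now gives a second obstruction. It is a version of the cone condition for inertial manifolds (see Miklavčič, 1991).

**Theorem 4.1.** *If $\alpha\lambda_{j+1}\ge\lambda_j$ for some $1\le j\le n-2$, then $\gamma(\alpha)\le\lambda_j$.*

On tori, a fixed amount of gating takes the rate from the spectral gap to almost the unrestricted optimum.

**Theorem 4.2.** *Let $G$ be the torus $(\mathbb Z/q\mathbb Z)^2$, with $q\ge5$ odd, $n=q^2$ and $\omega=\mu=1$. Then*
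$$\gamma(\alpha)=\lambda_1=4\sin^2\frac\pi q\qquad\text{for }\alpha\ge\tfrac12,$$
$$4-\frac{12}{n-5}\le\gamma(\alpha)\le4+\frac4{n-1}\qquad\text{for }\alpha<\tfrac14 .$$

The acceleration concerns large depth. For any schedule,
$$\frac d{dt}\|f_t-f_0\|^2=-2\langle L_\theta f_t,f_t-f_0\rangle\le\tfrac12\mathcal E_1(f_0).$$
So the input $v_1$ keeps at least half its norm until time $1/(2\lambda_1)$.

## 5 Examples

The table evaluates our formula for $\omega=\mu=1$. All entries are exact.

| Connected graph | Ungated rate | Optimal gated rate |
|---|---|---|
| Path | $4\sin^2(\pi/2n)$ | $4\sin^2(\pi/2n)$ |
| Cycle | $4\sin^2(\pi/n)$ | $4\sin^2(\pi/n)$ |
| Cycle with one chord forming a triangle | $4\sin^2(\pi/n)$ | $2(n+1)/(n-1)$ |
| Hypercube of dimension $D\ge3$ | $2$ | $D$ |
| $D$-regular, bipartite, $D\ge3$ | $\lambda_1$ | $D$ |
| $D$-regular, not bipartite, $D\ge3$ | $\lambda_1$ | $Dn/(n-1)$ |

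In the third row, a single new edge leaves the spectral gap unchanged but raises the optimal rate from order $n^{-2}$ to more than $2$.

## 6 Conclusion

The fastest over-smoothing rate under gated diffusion is an average of eigenvalues, and a parity property of the graph decides how many are averaged. Three matters remain open. Our proof gives no useful bound on the period of a nearly optimal schedule. The behavior on tori for $1/4\le\alpha<1/2$ is undetermined. Finally, walk layers with $\lambda_r<1\le\lambda_{n-1}$, which can occur only on cycles and bipartite graphs, are not covered.

## Appendix A. Proofs of theorems

Let $H=v_0^\perp$ be the space of mean-zero functions. Every layer is a self-adjoint contraction that preserves $H$. We write $ab^*$ for the operator $f\mapsto\langle b,f\rangle a$. For an arbitrarily oriented edge $e=xy$, put $b_e=\mathbf 1_x/\mu_x-\mathbf 1_y/\mu_y$. These vectors span $H$, and
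$$L_\theta=\sum_e\theta_e\omega_e\,b_eb_e^* .$$
Exterior powers carry the inner product $\langle f_1\wedge\dots\wedge f_j,\,g_1\wedge\dots\wedge g_j\rangle=\det(\langle f_a,g_b\rangle)$.

### A.1 Proof of Theorem 2.1

Two pebbles on a path keep their order. Three pebbles on a cycle keep their cyclic order, and rotations of three objects are even.

For $n-1$ pebbles on a bipartite graph, treat the empty node as an additional pebble. Each slide is then a transposition, and the empty node can return only after an even number of slides.

With $n$ pebbles no slide is possible. ∎

### A.2 Proof of Theorem 3.1

It suffices to treat walk layers. The heat case follows by replacing $\omega$ with $\omega/N$, repeating each gate $N$ times, and letting $N\to\infty$.

Step 1 follows the determinantal positivity argument of Karlin and McGregor (1959); for a related use of sliding puzzles with fermions, see Bobrow et al. (2018). Step 2 uses the logarithmic functional of Donsker and Varadhan (1975).

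**Step 1: a basis in which every layer is nonnegative.** In the orthonormal basis $\delta_x=\mathbf 1_x/\sqrt{\mu_x}$, a layer is a symmetric positive definite matrix $S$. Its off-diagonal entries are positive on edges and zero elsewhere.

Fix a placement of $r+1$ labelled pebbles. Every set $I$ of $r+1$ nodes can be reached by slides, because transpositions along edges generate all permutations of $V$. If pebble $a$ ends at $x_a$, put $\delta_I=\delta_{x_1}\wedge\dots\wedge\delta_{x_{r+1}}$. By Theorem 2.1 this does not depend on the slides used. The $\delta_I$ form an orthonormal basis, and
$$\langle\delta_J,(\Lambda^{r+1}S)\delta_I\rangle=\sum_{\beta:I\to J\text{ bijective}}\operatorname{sgn}(\beta)\prod_{x\in I}S_{x,\beta(x)},$$
where signs refer to the chosen orientations.

A bijection $\beta$ splits uniquely into disjoint directed paths from $I\setminus J$ to $J\setminus I$ and a permutation $\tau$ of the remaining set $K\subset I\cap J$. In a nonzero term the paths follow edges. Moving every pebble on these paths one step can be done by slides, starting at the front of each path. Hence $\operatorname{sgn}\beta=\operatorname{sgn}\tau$. Summing over $\tau$, each system of paths contributes the product of its edge entries times $\det S[K,K]$, which is positive.

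Thus $\Lambda^{r+1}S$ has nonnegative entries. Its entry is positive when $I=J$ or when $I$ and $J$ differ by one slide. In particular, the matrix is irreducible.

**Step 2: comparison with the ungated layer.** Let $M=\Lambda^{r+1}(I-L)$ and $M_l=\Lambda^{r+1}\Phi(\theta^l)$. Tensor powers preserve the order of positive operators, so $M_l\succeq M\succ0$. The top eigenvalue of $M$ is $\rho^r$, with unit eigenvector $\psi=\pm v_0\wedge\dots\wedge v_r$. By the Perron–Frobenius theorem we may choose the sign so that all coordinates $\psi_I$ are positive.

Let $u$ have positive coordinates, and let $D$ be diagonal with $D_I=(M_lu)_I/u_I$. Then
$$\langle z,(D-M_l)z\rangle=\frac12\sum_{I,J}(M_l)_{IJ}\,u_Iu_J\Big(\frac{z_I}{u_I}-\frac{z_J}{u_J}\Big)^2\ge0 .$$
So $D\succeq M$, and hence $D^{-1}\preceq M^{-1}$. Jensen's inequality gives
$$\sum_I\psi_I^2\log\frac{(M_lu)_I}{u_I}\ \ge\ -\log\langle\psi,D^{-1}\psi\rangle\ \ge\ r\log\rho .$$
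Apply this successively to $u^0=\psi$ and $u^l=M_lu^{l-1}$, and sum over $l$. A second use of Jensen's inequality yields
$$\langle\psi,u^k\rangle=\sum_I\psi_I^2\frac{u^k_I}{\psi_I}\ \ge\ \exp\Big(\sum_I\psi_I^2\log\frac{u_I^k}{\psi_I}\Big)\ \ge\ \rho^{rk}.$$
Since $U_kv_0=v_0$, the left side is the determinant in the theorem.

**Step 3: the energies.** Let $\Pi$ be the orthogonal projection onto $W=\operatorname{span}(v_1,\dots,v_r)$. The map $\Pi U_k|_W$ has determinant at least $\rho^{rk}$. Its operator norm for the Euclidean norm $\mathcal E_m^{1/2}$ is therefore at least $\rho^k$. Since $\mathcal E_m(U_kf)\ge\mathcal E_m(\Pi U_kf)$, we obtain $R_m(k)\ge\rho^{2k}$. ∎

### A.3 Proof of Theorem 3.2

For later use, we allow the gate set $\Theta=(\alpha,1]^E$. In this subsection all layers are positive definite and are restricted to $H$. A *word* is a finite, possibly empty, product of layers with gates in $\Theta$. The adjoint of a word is a word.

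**Lemma A.1.** *For $1\le j\le n-1$, the only subspaces of $\Lambda^jH$ invariant under all words are $0$ and $\Lambda^jH$.*

*Proof.* Let $Z$ be invariant. By analyticity it is invariant under $\Lambda^j\Phi(\theta)$ for every $\theta\in\mathbb R^E$. Let $\mathfrak g$ be the Lie algebra of operators on $H$ whose induced derivations preserve $Z$. Differentiating at $\theta=0$ shows that $b_eb_e^*\in\mathfrak g$ for every edge.

Grow a spanning tree from one edge, adding one leaf at a time, and let $W$ be the span of the vectors $b_e$ used so far. We claim that $\mathfrak g\supset\mathfrak{gl}(W)$, where operators are extended by zero on $W^\perp$. This holds for the first edge.

The next vector has the form $w+w'$ with $w\in W$ and $w'\perp W$. Here $w\ne0$ because the new edge meets an old edge, and $w'\ne0$ because it reaches a new node. Commutation with the projection onto $W$ has eigenvalues $1,-1,0$ on the three parts
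$$ww'^*,\qquad w'w^*,\qquad ww^*+w'w'^*$$
of $(w+w')(w+w')^*$. So each part lies in $\mathfrak g$, and so does $w'w'^*$. Commutators with $\mathfrak{gl}(W)$ then give $zw'^*$ and $w'z^*$ for all $z\in W$. This proves the claim.

Hence $\mathfrak g=\mathfrak{gl}(H)$, which acts irreducibly on $\Lambda^jH$. ∎

Let $1\le j\le n-2$. If $\lambda_j(L_\theta)<\lambda_{j+1}(L_\theta)$, let $\pi(\theta)\in\Lambda^jH$ be the unit wedge of the first $j$ eigenfunctions of $L_\theta|_H$. It is defined up to sign and depends continuously on $\theta$.

Call $j$ *twisted* if there are such gates $\theta_1,\dots,\theta_h\in\Theta$ with
$$c=\langle\pi(\theta_1),\pi(\theta_2)\rangle\,\langle\pi(\theta_2),\pi(\theta_3)\rangle\cdots\langle\pi(\theta_h),\pi(\theta_1)\rangle<0 .$$
The choices of sign do not affect $c$. By continuity, it suffices to find such gates in the closure of $\Theta$.

**Lemma A.2.** *If $j$ is twisted, there is $\ell_0$ with the following property. For all unit $\xi,\zeta\in\Lambda^jH$, some word $Q$ of length at most $\ell_0$ satisfies $\langle\zeta,(\Lambda^jQ)\xi\rangle=0$.*

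*Proof.* Put $\pi=\pi(\theta_1)$. By Lemma A.1 there are words $Q',Q''$ with
$$\langle\zeta,(\Lambda^jQ')\pi\rangle\,\langle\pi,(\Lambda^jQ'')\xi\rangle\ne0 .$$
The top eigenvalue of $\Lambda^j\Phi(\theta_i)$ is simple, with eigenvector $\pi(\theta_i)$. Consider the two words of equal length
$$W_N=\Phi(\theta_1)^N\cdots\Phi(\theta_h)^N\Phi(\theta_1)^N,\qquad W'_N=\Phi(\theta_1)^{(h+1)N}.$$
After positive rescaling, their $j$-th exterior powers converge to $c\,\pi\pi^*$ and $\pi\pi^*$. For large $N$, the quantity $\langle\zeta,(\Lambda^jQ)\xi\rangle$ therefore has strictly opposite signs at $Q=Q'W_NQ''$ and $Q=Q'W_N'Q''$.

Interpolate linearly between the two lists of gates. Since $\Theta$ is convex, the intermediate value theorem gives a word at which the quantity vanishes.

The same two words give opposite signs for all pairs near $(\xi,\zeta)$. Compactness of the product of the unit spheres gives a uniform bound $\ell_0$. ∎

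For an operator $A$ on $H$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $a_i(A)=\|\Lambda^iA\|=\sigma_1\cdots\sigma_i$ and $a_0(A)=1$.

**Lemma A.3.** *If $j$ is twisted, then for every operator $A$ on $H$ there is a word $Q$ of length at most $\ell_0$ such that*
$$a_j(AQA)\le3\,a_{j-1}(A)\,a_{j+1}(A),\qquad a_i(AQA)\le a_i(A)^2\quad\text{for all }i .$$

*Proof.* The second bound holds because $\|Q\|\le1$. For the first, the singular value decomposition gives $\Lambda^jA=a_j\xi\zeta^*+B$, with unit $\xi,\zeta$ and $\|B\|=a_{j-1}\sigma_{j+1}\le a_j$.

Choose $Q$ by Lemma A.2 and expand $(\Lambda^jA)(\Lambda^jQ)(\Lambda^jA)$. The term without $B$ vanishes. Each of the other three terms has norm at most $a_j\|B\|=a_{j-1}a_{j+1}$. ∎

**Lemma A.4.** *Let $1\le s\le n-1$, and suppose that $1,\dots,s-1$ are twisted. For every $\rho'>(p_1\cdots p_s)^{1/s}$ there is a word $A$ of some length $\ell\ge1$ with $\|A\|\le(\rho')^\ell$.*

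*Proof.* Call $(x_0,\dots,x_s)$, with $x_0=0$, *attainable* if for every $\varepsilon>0$ there are words $A$ of arbitrarily large length $\ell$ such that
$$\log a_i(A)\le\ell(x_i+\varepsilon)\qquad(0\le i\le s).$$
The attainable vectors form a closed set. Powers of the ungated layer show that $x_i=\log(p_1\cdots p_i)$ is attainable.

Let $x$ be attainable and $1\le j<s$. The word $AQA$ from Lemma A.3 has length between $2\ell$ and $2\ell+\ell_0$. Letting $\ell\to\infty$, we see that $x$ remains attainable when $x_j$ is replaced by $(x_{j-1}+x_{j+1})/2$.

Perform these replacements for $j=1,\dots,s-1$ in order, and repeat. The differences $y_i=x_i-ix_s/s$ undergo the same averaging, with $y_0=y_s=0$. If $\max_i|y_i|=Y$ before a sweep, induction gives $|y_j|\le(1-2^{-j})Y$ after it. Thus $y\to0$, and the vector $(ix_s/s)_i$ is attainable. Its coordinate $i=1$ gives the lemma. ∎

**Lemma A.5.** *For $\Theta=(0,1]^E$, every $j$ with $1\le j<r$ is twisted.*

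*Proof.* Take an ordered partition $(B_0,\dots,B_j)$ of $V$ into nonempty connected blocks. Let $\theta$ equal $1$ on edges inside blocks and $0$ on the others. Then $\lambda_j(L_\theta)=0<\lambda_{j+1}(L_\theta)$. Orient $\pi(\theta)$ so that $v_0\wedge\pi(\theta)$ is a positive multiple of $\mathbf 1_{B_0}\wedge\dots\wedge\mathbf 1_{B_j}$.

A *transfer* moves some, but not all, nodes of one block to another block, leaving both connected. For the partitions before and after a transfer, the matrix $(\mu(B_a\cap B'_b))$ has positive diagonal and only one other nonzero entry. Its determinant is positive, so the two vectors $\pi$ have positive inner product.

It therefore suffices to find transfers that return to the initial partition with its blocks permuted oddly. There are three cases.

(i) *Some node has degree at least three, and $j\le n-3$.* Take a spanning tree containing three edges at that node. Keep only $n-j-3$ of the other $n-4$ tree edges. The resulting forest has $j+3$ components. The chosen node lies in a component $C$, and its three neighbors lie in distinct components $X,Y,Z$. Use the other $j-1$ components as fixed blocks. On the remaining two blocks, with juxtaposition denoting union, perform
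$$(X\mid CYZ)\to(CXZ\mid Y)\to(Z\mid CXY)\to(CYZ\mid X).$$
This exchanges the two blocks.

(ii) *$G$ contains an odd cycle $x_1,\dots,x_h$, and $j=n-2$.* Start with the block $\{x_1,x_2\}$ and singletons elsewhere. For $i=1,\dots,h$, transfer $x_{i+1}$ to the block of $x_{i+2}$, with indices modulo $h$. The initial partition returns, and its $h-1$ blocks on the cycle are rotated by one position. This permutation is odd.

(iii) *$G$ is a cycle and $j=1$.* Divide it into three arcs $X,Y,Z$, and perform
$$(XY\mid Z)\to(X\mid YZ)\to(XZ\mid Y)\to(Z\mid XY).$$

A connected graph that is neither a path nor a cycle has a node of degree at least three. So these cases cover every $j<r$. ∎

To prove Theorem 3.2, we may assume $\rho'<1$. Apply Lemmas A.4 and A.5 with $s=r$, and repeat the resulting word periodically. Then $\|U_k|_H\|\le(\rho')^{k-\ell}$. Since $\lambda_1^m\mathcal E_0\le\mathcal E_m\le\lambda_{n-1}^m\mathcal E_0$, the energy bound follows. Together with Theorem 3.1 it gives the limit. ∎

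### A.4 Proof of Theorem 3.3

For $i\ge r$, the constant vector $1/\lambda_i$ is a gate. Hence $A=\prod_{i=r}^{n-1}(I-L/\lambda_i)$ is a propagator. Its rank on $H$ is at most $r-1$, so $a_r(A)=0$.

The condition $\sum_y\omega_{xy}\le\mu_x$ gives $\lambda_{n-1}\le2$. Thus walk layers for the weights $\omega/3$ are positive definite, and they are also walk layers of $G$. Apply Lemmas A.3 and A.5 to these layers. If $a_{j+1}(A)=0$ and $1\le j<r$, we obtain a propagator $AQA$ with $a_j(AQA)=0$.

Doing this for $j=r-1,\dots,1$ gives a propagator that vanishes on $H$. It fixes constants, so it is the $\mu$-average. ∎

### A.5 Proof of Theorem 3.4

By Theorem 3.2, choose a periodic schedule with $\mathcal E_0(f_T)\le Ce^{-2\gamma T}\mathcal E_0(f_0)$. The flow is invertible, so $f_t$ is never constant, and
$$-\frac12\frac d{dt}\log\mathcal E_0(f_t)=\frac{\langle f_t,L_\theta f_t\rangle}{\mathcal E_0(f_t)}\le\frac{\mathcal E_1(f_t)}{\mathcal E_0(f_t)} .$$
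Integration proves the case $m=1$. For $m\ge1$, Jensen's inequality in the spectral sum gives $\mathcal E_m/\mathcal E_0\ge(\mathcal E_1/\mathcal E_0)^m$. Jensen's inequality in time completes the proof. ∎

### A.6 Proof of Theorem 4.1

Start from $f_0=v_1$. Write $f_t=g_t+h_t$, where $g_t$ is the projection onto $\operatorname{span}(v_1,\dots,v_j)$, and put $F=\|g_t\|^2-\|h_t\|^2$. The mixed terms in $F'$ cancel because $L_\theta$ is self-adjoint. Since $\alpha L\preceq L_\theta\preceq L$,
$$\tfrac12F'=-\langle g_t,L_\theta g_t\rangle+\langle h_t,L_\theta h_t\rangle\ge-\lambda_j\|g_t\|^2+\alpha\lambda_{j+1}\|h_t\|^2\ge-\lambda_jF .$$
Hence $\mathcal E_0(f_t)\ge F(t)\ge e^{-2\lambda_jt}$ for every schedule. ∎

### A.7 Proof of Theorem 4.2

We obtain twisted indices from eigenvalue crossings. The mechanism is the sign change of Herzberg and Longuet-Higgins (1963). Turaev (2016) uses crossings to permute modes in quantum systems.

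**Lemma A.6.** *Let $\theta$ be interior to $\Theta$, and suppose that $\lambda_j(L_\theta)=\lambda_{j+1}(L_\theta)$, with eigenspace $W$ of dimension $d$. Let $w_e$ be the projection of $b_e$ onto $W$. If the vectors $w_e$ are not contained in a union of $d$ lines through the origin, then $j$ is twisted.*

*Proof.* We use first-order perturbation theory in the following form. Let $A,B$ be symmetric, and suppose that the compression of $B$ to an eigenspace of $A$ has a gap after its $i$-th eigenvalue. For small $t>0$, the operator $A+tB$ has a gap at the corresponding position. As $t\downarrow0$, its spectral subspace below that gap converges to the sum of the lower eigenspaces of $A$ and the span of the first $i$ eigenvectors of the compression.

Suppose that $j$ is the $i$-th of the $d$ indices belonging to $W$, so $1\le i<d$. Choose a basis $w_1,\dots,w_d$ of $W$ among the $w_e$. By hypothesis, a further vector $w_0$ among them has two nonzero coordinates, say those of $w_1$ and $w_2$.

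Let $N\subset W$ be the plane orthogonal to $w_3,\dots,w_d$. The projections of $w_0,w_1,w_2$ onto $N$ are pairwise independent. Their rank-one squares therefore span all symmetric operators on $N$.

Put $M=\sum_{a=3}^d\pm w_aw_a^*$, with exactly $i-1$ minus signs. On $W$, it has kernel $N$ and $i-1$ negative eigenvalues. Given a unit vector $z\in N$, choose a linear combination $M_z$ of the $w_ew_e^*$ whose compression to $N$ is $-zz^*$.

The operator $M+t'M_z$ is the compression to $W$ of $L_\eta$ for some $\eta\in\mathbb R^E$. Apply the perturbation fact first to $M+t'M_z$, and then to $L_{\theta+t\eta}$. It follows that $\pm\xi\wedge z$ is a limit of vectors $\pi(\theta')$ with $\theta'\in\Theta$. Here $\xi$ is the unit wedge of the eigenspaces of $L_\theta|_H$ below $W$ and the negative spectral subspace of $M$. It does not depend on $z$.

Take three vectors $z$ at mutual angles $2\pi/3$. Their cyclic product of inner products is $-1/8$. So $j$ is twisted. ∎

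Now let $G$ be the torus. Put $h=(q-1)/2$ and $s_i=4\sin^2(\pi i/q)$ for $0\le i\le h$. With horizontal gates $a$ and vertical gates $b$, the eigenvalues are $as_{|i|}+bs_{|l|}$, indexed by frequencies $(i,l)\in\{-h,\dots,h\}^2$.

Without gating, $\lambda_1=\lambda_4=s_1$ and $\lambda_5=2s_1$. Theorem 4.1 with $j=4$ gives the claim for $\alpha\ge1/2$. The upper bound for $\alpha<1/4$ is $\gamma_*=4n/(n-1)$. It remains to prove the lower bound, so let $\alpha<1/4$ and $1\le j\le n-6$.

**Step 1: there is a crossing at $j$.** Suppose that $\lambda_j<\lambda_{j+1}$ for all $(a,b)\in(\alpha,1)^2$. By connectedness, the set $S$ of the $j+1$ lowest frequencies, including zero, is independent of $(a,b)$.

This set is invariant under sign changes and under decreasing the absolute value of a coordinate. Taking $a=b$ shows that it is invariant under exchanging the coordinates. In particular $(1,0)\in S$. Since $\alpha<1/4$, we may also take $a=4b$. So if $S$ contains a frequency, it contains every frequency with an equal or smaller value of $4s_{|i|}+s_{|l|}$.

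For $1\le i<h$ we have $s_{i+1}\le4s_i$. Thus $(i,0)\in S$ implies $(0,i+1)\in S$, and then $(i+1,0)\in S$. Hence $(h,0)\in S$.

Next, $s_h-s_{h-u}=4\sin(\pi u/q)\sin(\pi(u+1)/q)$. For $0\le l\le h-2$ and $u=h-l$, this gives
$$\frac{s_h-s_l}{s_h-s_{l+1}}=\frac{\sin(\pi(u+1)/q)}{\sin(\pi(u-1)/q)}\le\frac{u+1}{u-1}\le3 .$$
Therefore $4s_{l+1}+s_h\le4s_h+s_l$. So $(h,l)\in S$ implies $(l+1,h)\in S$, and then $(h,l+1)\in S$.

It follows that $S$ contains every frequency except possibly the four frequencies $(\pm h,\pm h)$. This contradicts $|S|=j+1\le n-5$.

**Step 2: Lemma A.6 applies.** At the crossing, the eigenspace $W$ is translation invariant. Choose an edge with $w_e\ne0$. The $n$ translates of $w_e$ are, up to sign, projections of edge vectors. They sum to zero because $w_e$ has mean zero.

Suppose that all projected edge vectors lie on $\dim W$ lines. These lines span $W$, so they are independent. The translates lying on the line of $w_e$ must then sum to zero by themselves. But a translation is orthogonal and has odd order, so it fixes $w_e$ whenever it preserves that line. Their sum is thus a positive multiple of $w_e$, a contradiction.

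**Step 3: the rate.** All of $1,\dots,n-6$ are twisted. Apply Lemma A.4 with $s=n-5$. Since $\operatorname{tr}L=4n$ and every eigenvalue is at most $8$,
$$\gamma(\alpha)\ge\frac{\lambda_1+\dots+\lambda_{n-5}}{n-5}\ge\frac{4n-32}{n-5}=4-\frac{12}{n-5}. \qquad ∎$$
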